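\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\rr{{\mathbb R}}
\def\zz{{\mathbb Z}}
\def\cA{{\mathcal A}}
\def\cI{{\mathcal I}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cY{{\mathcal Y}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\bE{{\mathbf E}}
\def\bP{{\mathbf P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Universal Rates for the Approximate Factorization\\
of Summable Gibbs Measures under Scattered Parsings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

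\begin{abstract}
We study how well the cylinder probabilities of a finite-spin Gibbs measure on
$\zz^d$ factorize over blocks of at most $K$ sites, when the blocks need not be
contiguous. For pair interactions dominated by a summable function of the
displacement, the blocks can be chosen so that the logarithmic error per site is
\[
O\Big(\frac{\log\log K}{\sqrt{\log K}}\Big)\qquad\text{in }L^1 .
\]
The constant depends only on the number of spin values and the total coupling
strength, and not on the dimension, the range or the phase. Periodic Ising
models show that this rate is optimal up to the factor $\log\log K$. A slower
universal rate holds for shift-invariant Gibbs measures of shift-invariant,
absolutely summable many-body interactions.

These estimates limit the deterministic order that such measures can carry. For
every $\alpha>2/3$ we construct an ergodic process on $\zz$, with only
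$\exp(O(n^\alpha))$ words of length $n$, that is not a measurable factor of any
shift-invariant finite-spin Gibbs measure for a shift-invariant, absolutely
summable pair interaction. A second process, of zero entropy, has the same
property for many-body interactions.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\cA$ be an alphabet with $q$ letters, $2\le q<\infty$, and let $\P$ be a
probability measure on $\cA^{\zz^d}$. Write $[x_F]$ for the cylinder determined
by a configuration $x$ on a finite set $F$. To a partition $\Pi$ of
$\Lambda_N:=\{1,\dots,N\}^d$ we attach the remainder $r_\Pi$ defined by
\begin{equation}\label{eq:fact}
\P([x_{\Lambda_N}])=\Big(\prod_{F\in\Pi}\P([x_F])\Big)\exp\{r_\Pi(x)\}.
\end{equation}

Grondin \cite{Gro26} proved that, for $d=1$ and shift-invariant $\P$, the
remainder is $o(N)$ whenever $\Pi$ consists of $o(N)$ intervals, even if these
depend on $x$. This form of the Shannon--McMillan--Breiman theorem supplies, for
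typical sequences, a property that had been derived from Gibbsian or decoupling
hypotheses in work on entropy estimation \cite{BGPR24}. It comes without a rate,
and it fails when the number of blocks is linear in $N$. One is led to ask what
the Gibbs property adds. How small is the error for blocks of bounded size, and
can the answer tell a Gibbs measure from a general stationary source?

\medskip

For intervals there is no uniform answer. If an Ising chain couples only spins
at one fixed distance greater than $K$, intervals of length $K$ see none of its
dependence. We therefore call any partition of $\Lambda_N$ into sets of at most
$K$ sites a \emph{scattered $K$-parsing}, and we study
\[
e_\P(K):=\limsup_{N\to\infty}\ \min_{\Pi}\ \frac{\E|r_\Pi|}{|\Lambda_N|},
\]
where the minimum runs over scattered $K$-parsings that do not depend on $x$.

An \emph{interaction} is a family of functions $\Phi_X:\cA^X\to\rr$ indexed by
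the finite non-empty sets $X\subset\zz^d$. The measure $\P$ is \emph{Gibbs} for
$\Phi$ if, for every finite $F$, the conditional law of $x_F$ given $x_{F^c}$ is
proportional to $\exp\sum_{X\cap F\ne\emptyset}\Phi_X$. We consider two classes.
A \emph{pair interaction of strength at most $\beta$} has $\Phi_X=0$ for
$|X|>2$, and
\begin{equation}\label{eq:strength}
\sum_{t\neq0}\ \sup_i\|\Phi_{\{i,i+t\}}\|_\infty\le\beta .
\end{equation}
It need not be shift-invariant, so disordered couplings and arbitrary external
fields are allowed. A \emph{summable interaction} is shift-invariant and
satisfies $\|\Phi\|:=\sum_{X\ni0}\|\Phi_X\|_\infty<\infty$. This is the usual
space of interactions of lattice statistical mechanics \cite{EFS93}.

\medskip

Two regimes are well understood. If the couplings decay quickly, a large cube
interacts with its complement only through its boundary; see \cite{WVHC08} for
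the resulting bound on mutual information. If all the couplings are small, the
measure is close to a \emph{mixture} of product measures
\cite{BM17,Eld18,Aus19,JKR19}. Our first theorem assumes neither a decay rate
nor smallness, and approximates $\P$ by a single product.

\medskip

\noindent\textbf{Main results.}

\begin{theorem}\label{thm:pair}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] In any dimension, every Gibbs measure $\P$ for a pair interaction of
strength at most $\beta$ satisfies
\[
e_\P(K)\le Cq(1+\beta)\,\frac{\log\log K}{\sqrt{\log K}},\qquad K\ge16 .
\]
\item[(ii)] For every $K\ge2$ there is a Gibbs measure $\P$ on
$\{-1,1\}^{\zz}$, for a periodic pair interaction of strength at most $9$, such
that $e_\P(K)\ge c/\sqrt{\log K}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:many}
Let $\P$ be a shift-invariant Gibbs measure for a summable interaction $\Phi$.
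With positive constants that depend only on $q$,
\[
e_\P(K)\le C_q(1+\|\Phi\|)\,\frac{\log\log\log K}{\log\log K},\qquad K\ge100 .
\]
If $\Phi_X=0$ for $|X|>k$, then also
$e_\P(K)\le C_q(1+\|\Phi\|)(\log K)^{-c_q/k}$.
\end{theorem}

Gibbs measures can carry non-periodic long-range order, even for pair
interactions in one dimension \cite{EM90,EZ97}; see \cite{MT26} for finite-range
examples in four dimensions. Moreover, every ergodic measure is an equilibrium
state of some continuous potential \cite{IP84}. One might therefore expect that
any ergodic process can be recovered from a summable Gibbs measure, once
auxiliary spins and arbitrary decoding are allowed. The estimates behind the two
theorems show that this is false. Below, a \emph{factor} is the image under any
measurable map that commutes with the shift, and the Gibbs measures live on
$\cA^\zz$ for an arbitrary finite $\cA$.

\begin{theorem}\label{thm:order}
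\leavevmode
\begin{enumerate}
\item[(i)] For every $\alpha>2/3$ there is an ergodic finite-alphabet process,
with $\exp(O(n^\alpha))$ words of length $n$, that is not a factor of any
shift-invariant Gibbs measure for a summable pair interaction.
\item[(ii)] There is an ergodic process of zero entropy on eight letters that is
not a factor of any shift-invariant Gibbs measure for a summable interaction.
\end{enumerate}
\end{theorem}

Taking the product with an i.i.d.\ process gives the following consequence.

\begin{corollary}
For every $h\in(0,\infty)$ there is an ergodic process of entropy $h$ that is
not isomorphic to any shift-invariant finite-spin Gibbs measure for a summable
interaction.
\end{corollary}

\begin{remark}[Related work]
Barbieri, G\'omez, Marcus, Meyerovitch and Taati \cite{BGMMT21} showed that some
shift-invariant continuous specifications do not come from a summable
interaction. Their obstruction concerns a fixed set of spin variables, whereas
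Theorem~\ref{thm:order} is unaffected by extension and recoding. In this respect
it is analogous to the recent example of a system with no smooth model
\cite{OAI26}.
\end{remark}

\begin{remark}[Methods]
For Theorem~\ref{thm:pair}(i) we sample a few displacements at random from the
interaction and take blocks that are almost invariant under them. The field
exerted on a block by its complement then lies close to a subspace of small
dimension. The sampling is Maurey's empirical method \cite{Pis81}, used much as
in the almost-periodicity argument of \cite{CLS13}. Covering the fields by a net
in a spectral subspace is familiar from mean-field theory \cite{BM17}. The proof
of Theorem~\ref{thm:many} uses the idea of revealing a sparse random set of
spins \cite{Mon08,RT12}. Other ingredients are credited where they appear.
\end{remark}

\subsection{Preview}

Section~\ref{sec:pair} contains the proof of Theorem~\ref{thm:pair}, with the
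lower bound in Section~\ref{sec:lower}. Many-body interactions are treated in
Section~\ref{sec:many}. Theorem~\ref{thm:order} is proved in
Sections~\ref{sec:hier}--\ref{sec:order-pair}, and Section~\ref{sec:open} records
a robustness property and the questions left open. Two standard concentration
estimates are proved in the appendix.

\section{Notation and Proof of Theorem~\ref{thm:pair}}\label{sec:pair}

\subsection{Notation}

We write $H$ for Shannon entropy and $I$ for mutual information. Logarithms are
natural. Since $\E\,\mathrm e^{-r_\Pi}\le1$, the negative part of $r_\Pi$ has
mean at most $1$. Hence
\begin{equation}\label{eq:mean}
\E\, r_\Pi=\sum_{F\in\Pi}H(x_F)-H(x_{\Lambda_N}),
\qquad \E\, r_\Pi\le\E|r_\Pi|\le\E\, r_\Pi+2 ,
\end{equation}
and it suffices to estimate $\E\,r_\Pi$. In particular $e_\P(K)\le\log q$
always.

The symbols $\bE$ and $\bP$ refer to auxiliary randomness, which is independent
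of $x$. If $\Pi$ is a partition of $\zz^d$, then $\Pi(0)$ is its block at the
origin and $\Pi_N$ is the partition it induces on $\Lambda_N$. We identify the
integer interval $[-n,n]$ with a segment of the first coordinate axis, whose
unit vector is $\mathbf e_1$.

\subsection{Scattered Parsings}

Given a list $t_1,\dots,t_D\in\zz^d$, put
\[
B_\rho:=\Big\{\sum_{l=1}^D n_lt_l:\ n_l\in\zz,\ |n_l|\le\rho\Big\},
\qquad\text{so that}\quad |B_\rho|\le(2\rho+1)^D .
\]
The next construction is a version of the random partition of \cite{CKR05}.

\begin{lemma}\label{lem:parsing}
For every integer $\rho\ge1$ and every $\epsilon\in(0,1]$, there are an integer
$R$ with $\rho\le R\le8\rho D/\epsilon$ and a random partition $\Pi$ of $\zz^d$
with shift-invariant law, such that every block lies in a translate of $B_R$ and
$\bP(B_\rho\subset\Pi(0))\ge1-\epsilon$.
\end{lemma}

\begin{proof}
Let $M=\lceil D/\epsilon\rceil$ and $R_0=2\rho M$. The set $B_{2R_0}$ is covered
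by $2^D$ translates of $B_{R_0}$. Thus the $M$ ratios
$|B_{R+\rho}|/|B_{R-\rho}|$, for $R=R_0+\rho,R_0+3\rho,\dots,2R_0-\rho$, have
product at most $2^D$. Choose $R$ for which the ratio is at most
$\mathrm e^\epsilon$.

Give the sites independent marks, uniform on $[0,1]$. The \emph{centre} of $i$
is the site of $i+B_R$ with the smallest mark, and sites with the same centre
form a block. For $i\in B_\rho$ we have
$B_{R-\rho}\subset i+B_R\subset B_{R+\rho}$. Therefore $B_\rho\subset\Pi(0)$
whenever the smallest mark in $B_{R+\rho}$ falls in $B_{R-\rho}$, and this has
probability at least $\mathrm e^{-\epsilon}$.
\end{proof}

\subsection{The External Field on a Block}

The parsing will depend on the sampled displacements, so we need a spectral
estimate that allows for this dependence. It follows from the method of
Ahlswede and Winter \cite{AW02}; see Appendix~\ref{app:matrix}.

\begin{lemma}\label{lem:matrix}
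Let $\Delta$ be the average of $D\ge2$ independent, centred, symmetric
$n\times n$ random matrices of operator norm at most $b>0$. Partition the index
set in any way, possibly depending on these matrices. Then the diagonal blocks
of $\Delta$ have in total, in expectation, at most $2n/D$ eigenvalues of modulus
greater than $b\sqrt{2(\log D)/D}$.
\end{lemma}

Let $\Phi$ be a pair interaction. For a finite set $F$ and a field
$g=(g_i)_{i\in F}\in(\rr^\cA)^F$, let $\gamma_F^g$ be the probability measure on
$\cA^F$ proportional to
\[
\exp\Big(\sum_{X\subset F}\Phi_X(x_X)+\sum_{i\in F}g_i(x_i)\Big).
\]
Put $\|g\|_*:=\sum_i\max_a|g_i(a)|$. Then $\|g\|_*\le\sqrt{|F|}\,\|g\|_2$, and
\begin{equation}\label{eq:lip}
\gamma_F^g\le\mathrm e^{2\|g-g'\|_*}\,\gamma_F^{g'} .
\end{equation}
For all $p\ge0$ and $D\ge2$, fix once and for all a $D^{-1/2}$-net $\cN_{p,D}$
in the Euclidean unit ball of $\rr^p$ with at most $(3D)^p$ points. We shall use
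measures of the form
\begin{equation}\label{eq:Q}
Q_F=\frac1{|\cN_{p,D}|}\sum_{z\in\cN_{p,D}}\gamma_F^{Uz},
\qquad U:\rr^p\to(\rr^\cA)^F\text{ linear},\quad p\le q|F| .
\end{equation}
Such a measure is specified by at most $3q^2|F|^2$ real parameters. This will
matter in Section~\ref{sec:order-pair}.

\begin{proposition}\label{prop:pair}
Let $\P$ be Gibbs for a pair interaction of strength at most $\beta>0$, and let
$D\ge2$ and $n\ge1$ be integers. There is a random partition $\Pi$ with
shift-invariant law, with blocks of at most $(25nD^2)^{D+1}$ sites and with
$\bP([-n,n]\subset\Pi(0))\ge1-1/D$, such that
\begin{equation}\label{eq:pair}
\limsup_{N\to\infty}\frac1{|\Lambda_N|}\,\bE\sum_{F\in\Pi_N}
\Big(\E[-\log Q_F(x_F)]-H(x_F\mid x_{F^c})\Big)
\le Cq(1+\beta)\sqrt{\frac{\log D}{D}} .
\end{equation}
Here $C$ is absolute, and each $Q_F$ is a measure of the form \eqref{eq:Q}, with
$\|U\|\le2q\beta\sqrt{|F|}$, that does not depend on $x$.
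\end{proposition}

\begin{proof}
\emph{Sampling.} By \eqref{eq:strength} there is an even function $w\ge0$ on
$\zz^d\setminus\{0\}$, of sum $\beta$, with
$\|\Phi_{\{i,j\}}\|_\infty\le w(j-i)$. Let $J_{ij}$ be the $q\times q$ matrix
whose $(a,a')$ entry is the value of $\Phi_{\{i,j\}}$ at $x_i=a$, $x_j=a'$, and
let $J_{ii}=0$. These blocks form a symmetric matrix $J$. Represent $x$ by
$\xi=(\xi_i)$, where $\xi_i\in\rr^\cA$ is the basis vector indexed by $x_i$. A
subscript $F$ denotes restriction of a vector, or of both indices of a matrix,
to $F$.

When $w(t)>0$, let $J^{(t)}$ have blocks $\frac{\beta}{2w(t)}J_{ij}$ for
$j-i=\pm t$ and zero blocks elsewhere. This matrix is symmetric, its operator
norm is at most $q\beta$, and the entries of $J^{(t)}\xi$ are bounded by
$\beta$. Draw $t_1,\dots,t_D$ independently with law $w/\beta$. Then
$\bE J^{(t_l)}=J$. Set
\[
\widehat J:=\frac1D\sum_{l=1}^DJ^{(t_l)},\qquad\Delta:=\widehat J-J .
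\]
By independence, for every configuration and every site,
\begin{equation}\label{eq:var}
\bE\,\|(\Delta\xi)_i\|_2^2\le q\beta^2/D .
\end{equation}
Given the sample, take $\Pi$ from Lemma~\ref{lem:parsing} for the list
$t_1,\dots,t_D,\mathbf e_1$, with $\rho=n$ and $\epsilon=1/D$. Then
$R\le12nD^2$, which gives the stated bound on the blocks.

\smallskip
\emph{The field.} Fix $F\in\Pi_N$. The conditional law of $x_F$ given $x_{F^c}$
is $\gamma_F^g$, where $g=(J\xi)_F-J_F\xi_F$. Substituting $J=\widehat J-\Delta$
gives
\begin{equation}\label{eq:field}
g=\Delta_F\xi_F-(\Delta\xi)_F+\big[(\widehat J\xi)_F-\widehat J_F\xi_F\big].
\end{equation}
Let $\partial F$ be the set of $i\in F$ for which some $i\pm t_l$ lies outside
$F$. The bracket vanishes off $\partial F$, and its entries are bounded by
$\beta$.

Put $b=2q\beta$ and $u=b\sqrt{2(\log D)/D}$. Let $V_F$ be the span of the
eigenvectors of $\Delta_F$ with eigenvalue of modulus greater than $u$, and let
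$p_F=\dim V_F$. Define $Q_F$ by \eqref{eq:Q}, taking for $U$ an isometry from
$\rr^{p_F}$ onto $V_F$ multiplied by $b\sqrt{|F|}$. Since
$\|\xi_F\|_2=\sqrt{|F|}$, the component of $\Delta_F\xi_F$ in $V_F$ has norm at
most $b\sqrt{|F|}$, and the orthogonal component has norm at most $u\sqrt{|F|}$.
As $bD^{-1/2}\le u$, some $z\in\cN_{p_F,D}$ satisfies
$\|\Delta_F\xi_F-Uz\|_*\le2u|F|$. By \eqref{eq:lip} and \eqref{eq:field}, for
every configuration,
\[
\log\frac{\gamma_F^g(x_F)}{Q_F(x_F)}
\le p_F\log(3D)+4u|F|+2\sum_{i\in F}\|(\Delta\xi)_i\|_2+2\beta|\partial F| .
\]

\smallskip
\emph{Summation.} The $\P$-expectation of the left side is the summand in
\eqref{eq:pair}. Lemma~\ref{lem:matrix}, applied to $\Delta_{\Lambda_N}$, gives
$\bE\sum_Fp_F\le2q|\Lambda_N|/D$. Lemma~\ref{lem:parsing} gives
$\bE\sum_F|\partial F|\le(1/D+o(1))|\Lambda_N|$, where the contribution of the
boundary of $\Lambda_N$ is $o(|\Lambda_N|)$ by dominated convergence. Together
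with \eqref{eq:var}, this bounds the left side of \eqref{eq:pair} by
\[
\frac{2q\log(3D)}D+4u+2\beta\sqrt{\frac qD}+\frac{2\beta}D .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}(i)}

\begin{proof}
We may assume that $\beta>0$ and, since $e_\P(K)\le\log q$, that $K$ is large.
We have $H(x_F)\le\E[-\log Q_F(x_F)]$, and the chain rule gives
$H(x_{\Lambda_N})\ge\sum_FH(x_F\mid x_{F^c})$. Hence the sum in \eqref{eq:pair}
is at least $\E\,r_{\Pi_N}$. Apply Proposition~\ref{prop:pair} with $n=1$ and
with the largest $D$ such that $(25D^2)^{D+1}\le K$. This $D$ is of order
$\log K/\log\log K$. For each $N$, some realization of $\Pi_N$ does at least as
well as the average, and \eqref{eq:mean} completes the proof.
\end{proof}

\subsection{The Optimality of the Exponent}\label{sec:lower}

We now prove Theorem~\ref{thm:pair}(ii). Cells of about $\sqrt D$ aligned spins
will act as single spins. They are coupled along the edges of a $D$-dimensional
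cube, with signs that prevent them from ordering.

\subsubsection{The Construction}

Set
\[
\theta=\frac1{132},\qquad D=\big\lceil(32/\theta)^2\log_2K\big\rceil,
\qquad\lambda=\lceil\sqrt D\,\rceil .
\]
Cut $\zz$ into \emph{cells} of $\lambda$ consecutive sites. Let $\mu_a$ be the
average spin in cell $a$, and let $\tau_a$ be its first spin. Group the cells
into consecutive runs of $2^D$, and identify each run with $\{0,1\}^D$ by binary
expansion. We use the signed adjacency matrices of Huang \cite{Hua19},
\[
S_0=(0),\qquad
S_{l+1}=\begin{pmatrix}S_l&\mathrm{Id}\\ \mathrm{Id}&-S_l\end{pmatrix},
\qquad\text{for which}\quad S_D^2=D\,\mathrm{Id}.
\]
Thus $O:=S_D/\sqrt D$ is symmetric and orthogonal, and its non-zero entries
correspond to the edges of the cube. Under $\P$ the runs are independent, each
with law proportional to
\[
\exp\Big(2\lambda\sum_a\mu_a^2+\frac\theta2\langle\mu,O\mu\rangle\Big).
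\]

This is a Gibbs measure for a periodic pair interaction. The couplings inside a
cell equal $4/\lambda$ and use fewer than $2\lambda$ displacements. Those
between cells have modulus $\theta/(\lambda^2\sqrt D)$ and use at most
$4D\lambda$ displacements. The strength is therefore at most $8+4\theta\le9$.

Let $V$ be the set of cells in the runs contained in $\Lambda_N$, so that
$|V|/N\to1/\lambda$. Regard $\mu$ and $\tau$ as vectors in $\rr^V$, and $O$ as a
block-diagonal matrix. The next estimate uses the decomposition of Bauerschmidt
and Bodineau \cite{BB19}; see Appendix~\ref{app:subg}.

\begin{lemma}\label{lem:subg}
For every $z\in\rr^V$, both $\E\,\mathrm e^{\langle z,\mu\rangle}$ and
$\E\,\mathrm e^{\langle z,\tau\rangle}$ are at most $\mathrm e^{\|z\|_2^2}$. In
particular $\E\langle z,\tau\rangle^2\le2\|z\|_2^2$.
\end{lemma}

\subsubsection{The Energy}

We claim that
\begin{equation}\label{eq:energy}
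\E\langle\tau,O\tau\rangle=\E\langle\mu,O\mu\rangle\ge\theta|V|/8 .
\end{equation}
The equality holds because the spins in each cell can be permuted without
changing $\P$.

Let $\nu$ be the law of the average spin $\mu$ of an isolated cell with weight
$\exp(2\lambda\mu^2)$. The logarithm of its partition function is at least
$2\lambda$, and its entropy is at most $\lambda\log2$. Hence $\nu(\mu^2)\ge1/2$.
Put $g=O\mu$. Given the other cells, $\mu_a$ has the law $\nu$ tilted by
$\exp(\theta g_a\mu)$. Since $\nu$ is symmetric and $\cosh(s\mu)$ increases with
$\mu^2$, we get $\E\mu_a^2\ge1/2$. Also,
\[
g_a\,\E[\mu_a\mid\text{other cells}]
=g_a\frac{\nu(\mu\sinh(\theta g_a\mu))}{\nu(\cosh(\theta g_a\mu))}
\ge\frac\theta2\,g_a^2\,\mathrm e^{-\theta|g_a|}
\ge\frac\theta2\big(g_a^2-\theta|g_a|^3\big).
\]
Orthogonality gives $\sum_a\E g_a^2=\sum_a\E\mu_a^2\ge|V|/2$. The rows of $O$
are unit vectors, so Lemma~\ref{lem:subg} gives
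$\E|g_a|^3\le6\,\E\,\mathrm e^{|g_a|}\le12\mathrm e<33$. Summing over $a$ proves
\eqref{eq:energy}.

\subsubsection{The Cost of a Parsing}

Let $\Pi=\{F_1,F_2,\dots\}$ be any scattered $K$-parsing of $\Lambda_N$. Let
$V_i$ be the set of cells of $V$ whose first site lies in $F_i$, and let
$V_{<i}=\bigcup_{l<i}V_l$. For $a\in V_i$, put
$\bar\tau_a=\E[\tau_a\mid\tau_{V_{<i}}]$. By Lemma~\ref{lem:subg} and the
variational formula for relative entropy, any law with mean $v$ has relative
entropy at least $\sup_z(\langle z,v\rangle-\|z\|_2^2)=\|v\|_2^2/4$ with respect
to the law of $\tau_{V_i}$. Therefore
\begin{equation}\label{eq:info}
\E\,r_\Pi=\sum_iI(x_{F_i};x_{F_1\cup\dots\cup F_{i-1}})
\ge\sum_iI(\tau_{V_i};\tau_{V_{<i}})\ge\frac14\,\E\|\bar\tau\|_2^2 .
\end{equation}

Write $O=O^{=}+O^{<}+(O^{<})^{\mathsf T}$, where $O^=$ keeps the entries $(a,a')$
with $a,a'$ in the same class $V_i$, and $O^<$ keeps those with $a'$ in an
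earlier class than $a$. By the edge-isoperimetric inequality \cite{Har64}, a set
of at most $K$ vertices in a disjoint union of cubes induces a graph of average
degree at most $\log_2K$. So $O^=$ has Hilbert--Schmidt norm at most
$\sqrt{|V|(\log_2K)/D}$. The covariance matrix of $\tau$ has Hilbert--Schmidt
norm at most $2\sqrt{|V|}$. By the choice of $D$,
\[
\E\langle\tau,O^=\tau\rangle\le\theta|V|/16 .
\]
The rows of $O^<$ have norm at most $1$, so $\E\|O^<\tau\|_2^2\le2|V|$. Combining
these bounds with \eqref{eq:energy} and \eqref{eq:info}, we obtain
\[
\frac{\theta|V|}{32}\le\E\langle\tau,O^<\tau\rangle
=\E\langle\bar\tau,O^<\tau\rangle\le\sqrt{8|V|\,\E\,r_\Pi}\,.
\]
Thus $e_\P(K)\ge2^{-13}\theta^2/\lambda$, which proves
Theorem~\ref{thm:pair}(ii).\qed

\section{Extensions, Ergodic Consequences, and Robustness}

\subsection{Extension to Many-Body Interactions}\label{sec:many}

With many-body terms, the complement of a block no longer acts on it through a
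field. We replace the spectral argument by an entropy decrement.

\begin{proposition}\label{prop:many}
Let $\P$ be a shift-invariant Gibbs measure for a summable interaction $\Phi$.
Let $\eta\in(0,1/2]$, and let $k,n\ge1$ be integers. There is a random partition
$\Pi$ with shift-invariant law, with blocks of at most
$\exp(\eta^{-C_qk}\log(2n))$ sites and with
$\bP([-n,n]\subset\Pi(0))\ge1-\eta$, such that
\[
\limsup_{N\to\infty}\frac{\bE\,\E\,r_{\Pi_N}}{|\Lambda_N|}
\le\eta\big(\log q+4\|\Phi\|\big)
+2\sum_{X\ni0,\ |X|>k}\frac{\|\Phi_X\|_\infty}{|X|}.
\]
\end{proposition}

\begin{proof}
\emph{Choice of the parsing.} Let $S\subset\zz^d$ contain each site
independently with probability $\eta$, and let $\bE_S$ denote the average over
$S$. For finite $B$, put
\[
f(B):=\bE_S\,H\big(x_0\mid x_{(S\cap B)\setminus\{0\}}\big)\in[0,\log q].
\]
This is non-increasing in $B$. Let $\delta=\eta^{k+2}/k$.

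Start with the list consisting of $\mathbf e_1$, and with $\rho=n$. Given the
current list and radius, take $R$ and $\Pi$ from Lemma~\ref{lem:parsing} with
$\epsilon=\eta$. Stop if
\begin{equation}\label{eq:stop}
f(B_{2R}+X)\ge f(B_\rho)-\delta
\qquad\text{for all }X\ni0\text{ with }|X|\le k .
\end{equation}
Otherwise, append to the list the elements of a set $X$ that violates
\eqref{eq:stop}, and replace $\rho$ by $2R$. The new $B_\rho$ contains the old
$B_{2R}+X$, so $f(B_\rho)$ drops by more than $\delta$. There are thus at most
$s=(\log q)/\delta$ updates. At the end, the list has at most $D=1+ks$ elements
and $2R\le n(16D/\eta)^{s+1}$. This gives
$\log|B_R|\le\eta^{-C_qk}\log(2n)$.

\smallskip
\emph{Resampling.} Take $S$ independent of $\Pi$, fix both, and write
$\Lambda=\Lambda_N$. Define a configuration $x'$ on $\Lambda$ as follows. Given
$x$, the restrictions $x'_F$, $F\in\Pi_N$, are independent, and $x'_F$ has the
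law $\P(x_F\in\cdot\mid x_{S\cap F})$. Then
\[
H(x')\ge\sum_FH(x_F\mid x_{S\cap F})\ge\sum_FH(x_F)-|S\cap\Lambda|\log q .
\]
By the Gibbs property and summability,
$\log\P([x_\Lambda])-\sum_{X\subset\Lambda}\Phi_X(x_X)$ is constant up to an
error $o(|\Lambda|)$, uniformly in $x$. Since
$H(x')\le\E[-\log\P([x'_\Lambda])]$, it follows that
\begin{equation}\label{eq:compare}
\E\,r_{\Pi_N}\le|S\cap\Lambda|\log q
+2\sum_{X\subset\Lambda}\|\Phi_X\|_\infty\,d_X+o(|\Lambda|),
\end{equation}
where $d_X\le1$ is the total variation distance between the laws of $x_X$ and
$x'_X$.

\smallskip
\emph{Small terms.} Let $F(i)$ be the block of $\Pi_N$ containing $i$, and call
$i$ \emph{interior} if $i+B_\rho\subset F(i)$. Suppose that $|X|\le k$ and that
every site of $X$ is interior. Let $W\subset X+B_{2R}$ be the union of the blocks
that meet $X$. For $i\in X$, put
\[
\phi_i(S):=H(x_i\mid x_{S\cap F(i)})-H(x_i\mid x_{S\cap W})\ge0 .
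\]
This vanishes when $i\in S$. By shift-invariance and \eqref{eq:stop},
\[
\bE_S\,\phi_i(S)\le\bE_S\,\phi_i(S\setminus\{i\})=f(F(i)-i)-f(W-i)\le\delta .
\]
Order $X$, and let $X_{<i}$ be the set of its elements before $i$. The relative
entropy of the law of $(x_{S\cap W},x_X)$ with respect to that of
$(x_{S\cap W},x'_X)$ equals
\[
\sum_FH(x_{X\cap F}\mid x_{S\cap F})-H(x_X\mid x_{S\cap W})
=\sum_{i\in X}\phi_i(S\cup X_{<i}).
\]
The set $S\cup X_{<i}$ has the law of $S$ conditioned on an event of probability
at least $\eta^k$. So the last sum has mean at most
$k\eta^{-k}\delta=\eta^2$, and Pinsker's inequality gives $\bE_S\,d_X\le\eta$.

\smallskip
\emph{Summation.} Average \eqref{eq:compare} over $S$ and $\Pi$. The terms just
treated contribute at most $2\eta\|\Phi\||\Lambda|$. The expected number of
non-interior sites is at most $(\eta+o(1))|\Lambda|$, so the terms containing
one contribute at most $(2\eta+o(1))\|\Phi\||\Lambda|$. The terms with $|X|>k$
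contribute at most
$2|\Lambda|\sum_{X\ni0,\,|X|>k}\|\Phi_X\|_\infty/|X|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Take $n=1$ and $k=\lceil1/\eta\rceil$. The error is at most
$\eta(\log q+6\|\Phi\|)$. The blocks have at most $K$ sites if $\eta$ is a
sufficiently large multiple, depending on $q$, of
$\log\log\log K/\log\log K$. If $\Phi_X=0$ for $|X|>k$, keep this $k$ and take
$\eta=(\log K)^{-1/(C_qk)}$. In either case, if $\eta>1/2$, use
$e_\P(K)\le\log q$ instead.
\end{proof}

\subsection{Hierarchical Processes}\label{sec:hier}

From now on $d=1$. Both processes in Theorem~\ref{thm:order} are built by
concatenating error-correcting codes. The data are finite sets of \emph{labels}
$C_j$ and maps $\pi_j:C_{j+1}\to C_j^{k_j}$, $j\ge0$, with two properties.
\begin{enumerate}
\item[(H1)] The images of two distinct labels agree in at most $\theta_jk_j$
coordinates, where $\sum_j\theta_j\le1/2$.
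\item[(H2)] If $a$ is uniform on $C_{j+1}$, then any $\nu_j$ coordinates of
$\pi_j(a)$ are independent and uniform, where $2\le\nu_0\le\nu_1\le\cdots$.
\end{enumerate}
Put $n_j=k_0\cdots k_{j-1}$ and $m_j=\log|C_j|$, and assume that
$m_j/n_j\to0$. Applying $\pi_{j-1},\dots,\pi_0$ turns a label in $C_j$ into a
word in $C_0^{n_j}$. By (H1), the words of distinct labels differ in at least
$n_j\prod_i(1-\theta_i)\ge n_j/2$ places.

Let $\zeta$ be a uniformly placed nested sequence of partitions of $\zz$ into
intervals of lengths $n_0,n_1,\dots$, that is, a point of the odometer with its
Haar measure. Give the intervals of level $J$ independent uniform labels, and
label the lower levels by means of the maps $\pi_j$. Take a limit point of these
jointly stationary laws as $J\to\infty$. Downward induction with (H2) gives the
following property, which passes to the limit:
\begin{equation}\label{eq:indep}
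\text{given $\zeta$, any $\nu_j$ intervals of level $j$ have independent uniform
labels.}
\end{equation}

Let $y$ be the process of labels of level $0$. For $n\le n_j$ it has at most
$n_j|C_j|^2$ words of length $n$. The system generated by $(y,\zeta)$ has zero
entropy, because the odometer has zero entropy and $m_j/n_j\to0$. All labels are
measurable with respect to $\cY:=\sigma(y,\zeta)$.

The process $y$ is ergodic. Indeed, apart from a fraction $O(1/n_j)$ of its
terms, a long ergodic sum of a local function is a sum, over intervals of level
$j$, of one fixed function of the label. These labels are pairwise independent
by \eqref{eq:indep}. So the ergodic limit lies within $O(1/n_j)$ of a constant,
for every $j$.

\subsection{A Decoding Lemma}

Suppose that $y$ is a factor of a stationary process $x$ with law $\P$ and
entropy rate $h$. Adjoin $\zeta$, conditionally independent of $x$ given $y$.
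Since $\cY$ has zero entropy, $H(x_0\mid x_{<0},\cY)=h$. The chain rule then
gives, for every finite $F$,
\begin{equation}\label{eq:sandwich}
H(x_F\mid x_{F^c})\le|F|h\le H(x_F\mid\cY).
\end{equation}
Fix $\ell$ and a function $\psi$ such that
\begin{equation}\label{eq:psi}
\P\big(\psi(x_{[-\ell,\ell]})\ne y_0\big)\le10^{-3}.
\end{equation}

Fix a level $j$, and let $j'\in\{j,j+1\}$. For a finite set $F$, consider the
intervals of level $j'$ whose $\ell$-neighbourhood lies in $F$. Let $\cI(F)$ be
the collection of their subintervals of level $j$, let $s=|\cI(F)|$, and let
$c\in C_j^s$ list the labels of these subintervals. Given $\zeta$, we compute an
estimate $\hat c\in C_j^s$ from $x_F$: apply $\psi$ along each interval, and
choose the label whose word is nearest in Hamming distance, breaking ties in a
fixed way.

For a probability measure $Q$ on $\cA^F$, let $\widehat Q$ be its image under
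$x_F\mapsto\hat c$. Let $L(Q)\subset C_j^s$ be the set of vectors within Hamming
distance $s/4$ of some vector of $\widehat Q$-probability at least
$\mathrm e^{-sm_j/4}$. Counting these vectors, the altered positions and the new
values gives
\begin{equation}\label{eq:list}
|L(Q)|\le2^s\,\mathrm e^{sm_j/2}.
\end{equation}

\begin{lemma}\label{lem:decode}
Suppose that $m_j\ge100$, and put $n=n_{j'}+\ell$. Let $\Pi$ be a random
partition with shift-invariant law and $\bP([-n,n]\subset\Pi(0))\ge1/2$. Let
$Q_F$, $F\in\Pi_N$, be probability measures on $\cA^F$. Assume that $\Pi$ and
the $Q_F$ are independent of $(x,\zeta)$, and that
\begin{equation}\label{eq:hard}
\P\big(c\in L(Q_F)\mid\zeta\big)\le1/5\qquad\text{whenever }s\ge1 .
\end{equation}
Then
\[
\liminf_{N\to\infty}\frac1N\,\bE\sum_{F\in\Pi_N}
\Big(\E[-\log Q_F(x_F)]-|F|h\Big)\ge\frac{m_j}{20\,n_j}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon_F$ be the number of coordinates in which $\hat c$ and $c$
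differ. By \eqref{eq:sandwich}, the summand is at least the mean relative
entropy of $\P(x_F\in\cdot\mid\cY)$ with respect to $Q_F$. By data processing,
it is therefore at least
\[
\E[-\log\widehat Q_F(\hat c)]-H(\hat c\mid\cY).
\]
Fano's inequality in each coordinate gives
$H(\hat c\mid\cY)\le\E[s\log2+m_j\varepsilon_F]$. If $c\notin L(Q_F)$, then
either $\varepsilon_F>s/4$ or $\widehat Q_F(\hat c)<\mathrm e^{-sm_j/4}$. In
both cases $-\log\widehat Q_F(\hat c)+m_j\varepsilon_F\ge sm_j/4$. By
\eqref{eq:hard}, the summand is thus at least
\[
\E\big[s(m_j/5-\log2)-2m_j\varepsilon_F\big].
\]
Every site $i$ with $[i-n,i+n]\subset F$ belongs to an interval of $\cI(F)$.
Hence the sum of $s$ over the blocks has mean at least $(N-2n)/(2n_j)$. A wrong
label requires at least $n_j/4$ errors of $\psi$ in its interval. So, by
\eqref{eq:psi}, the sum of $\varepsilon_F$ has mean at most
$4\cdot10^{-3}N/n_j$. Finally, $(0.2-0.007)/2-0.008>1/20$.
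\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}(ii)}

\begin{proof}
We use Reed--Solomon codes. Let $C_0$ be the field with eight elements. Given
the field $C_j$, set
\[
k_j=|C_j|,\qquad\theta_j=2^{-j-2},\qquad\nu_j=\theta_jk_j .
\]
Let $C_{j+1}$ be a field with $|C_j|^{\nu_j}$ elements, identified as a set with
the polynomials over $C_j$ of degree less than $\nu_j$. The map $\pi_j$ lists
the values of a polynomial at all points of $C_j$. Properties (H1) and (H2)
follow from interpolation. Moreover,
\[
\frac{m_j}{n_j}=2^{-(j^2+3j)/2}\log8 .
\]
For $j\ge1$ we have $|C_{j+1}|\ge2^{\sqrt{|C_j|}}$. Hence $n_j\ge|C_{j-1}|$
eventually exceeds every fixed iterate of the exponential of $j$.

Suppose that $y$ is a factor of a shift-invariant Gibbs measure $\P$ for a
summable $\Phi$. Take $j$ large and $j'=j$. Apply Proposition~\ref{prop:many}
with $\eta=2^{-2j^2}$, $k=1/\eta$ and $n=n_j+\ell$. The logarithm of the size of
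a block is at most $\exp\exp(O(j^2))\log n_j$, whereas
$\log\nu_j\ge2^{-O(j^2)}n_j$. So the blocks have at most $\nu_j$ sites.

By \eqref{eq:indep}, the vector $c$ is then uniform on $C_j^s$ given $\zeta$,
and \eqref{eq:list} implies \eqref{eq:hard}. Apply Lemma~\ref{lem:decode} with
$Q_F$ equal to the law of $x_F$. Since $H(x_{\Lambda_N})=Nh+o(N)$, we obtain
\[
\frac{m_j}{20\,n_j}\le\limsup_{N\to\infty}\frac{\bE\,\E\,r_{\Pi_N}}N
\le2^{-2j^2}\big(\log q+6\|\Phi\|\big),
\]
which is false for large $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}(i)}\label{sec:order-pair}

A process with so few words cannot have the degree of independence used above.
Instead we use the fact that the measures \eqref{eq:Q} have too few parameters
to describe a large random table.

\subsubsection{The Construction}

Fix $\alpha'$ with $2/3<\alpha'<\min(\alpha,1)$, and set
\[
k_j=2^{j+j_0},\qquad\kappa_j=\lceil k_j^{\alpha'}\rceil,\qquad
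\theta_j=4\kappa_j/k_j,\qquad\nu_j=2 .
\]
Take $j_0$ so large that $\sum_j\theta_j\le1/2$ and $\kappa_0\ge3$. In
particular $\kappa_j\le k_j/8$. Let the $C_j$ be fields with $|C_0|=2^{k_0}$ and
$|C_{j+1}|=|C_j|^{\kappa_j}$. Then $|C_j|\ge2^{k_j}$, and
\[
m_j\asymp n_j^{\alpha'},\qquad n_{j+1}=n_j^{1+o(1)} .
\]
By Section~\ref{sec:hier}, the process $y$ will have at most
$\exp(n^{\alpha'+o(1)})$ words of length $n$.

Identify $C_{j+1}$ as a set with $C_j^2\times E_j$, where
$|E_j|=|C_j|^{\kappa_j-2}\ge|C_j|$. We call the component in $E_j$ the
\emph{address} of a label. Fix distinct $u_1,\dots,u_{k_j}\in C_j$, and put
\[
\pi_j(a_0,a_1,e)_i=a_0+a_1u_i+T_j(e,i),\qquad1\le i\le k_j .
\]
Property (H2) holds for every table $T_j$ with values in $C_j$. We choose the
tables one after another. At each step we show that a table with independent
uniform entries meets our requirements with positive probability.

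The first requirement is (H1). The images of distinct labels with the same
address agree in at most one coordinate. For labels with distinct addresses,
agreement in $4\kappa_j$ or more coordinates has probability at most
$2^{k_j}|C_j|^{-4\kappa_j}$. There are at most $|C_j|^{2\kappa_j}$ pairs, so
(H1) fails with probability at most $1/4$.

\subsubsection{Avoiding the Lists}

The second requirement is imposed only for large $j$. Let $j'=j+1$ and
$K=\lfloor|C_j|^{1/7}\rfloor$. Let $\cL_j$ be the family of all sets $L(Q)$ with
$s\ge1$ that arise from the following data:
\begin{itemize}
\item an alphabet $\{1,\dots,q\}$ with $q\le j$, any function $\psi$ with
$\ell\le j$, any set $F$ with $|F|\le K$, and any $\zeta$;
\item a measure $Q$ of the form \eqref{eq:Q} with $D\le K$, in which the entries
of $U$ and the values of the pair interaction inside $F$ are multiples of
$K^{-10}$ in $[-K,K]$.
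\end{itemize}
This family depends on $T_0,\dots,T_{j-1}$, but not on $T_j$.

Enumerate $F$ in increasing order. Then $F$ and $\zeta$ enter only through $|F|$
and the ranks of the left endpoints of the intervals of $\cI(F)$, which gives at
most $K2^K$ possibilities. There are at most $3j^2K^2$ real parameters, each with
at most $3K^{11}$ values, and at most $|C_0|^{j^{2j+1}}$ functions $\psi$ for
each $q$ and $\ell$. Since $\log K$ grows at least exponentially in $j$, we have
$|\cL_j|\le\exp(K^3)$ for large $j$.

Let $L\in\cL_j$, so that $L\subset C_j^s$ with $s=bk_j$ and $1\le b\le K$. Say
that a tuple $(a^1,\dots,a^b)\in C_{j+1}^b$ \emph{hits} $L$ if its addresses are
distinct and $(\pi_j(a^1),\dots,\pi_j(a^b))\in L$. Labels with distinct
addresses have independent uniform images. By \eqref{eq:list}, the probability
that $L$ is hit by $K^4$ tuples with disjoint sets of addresses is at most
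\[
\Big(|C_{j+1}|^b\,|L|\,|C_j|^{-s}\Big)^{K^4}
\le\Big(\mathrm e^{sm_j/8}\,2^s\,\mathrm e^{-sm_j/2}\Big)^{K^4}
\le\mathrm e^{-K^4}.
\]
For large $j$ we can therefore fix $T_j$ so that (H1) holds and this happens for
no $L\in\cL_j$. That completes the construction of $y$.

For $L\in\cL_j$, take a maximal family of hitting tuples with disjoint sets of
addresses. It uses at most $K^5$ addresses, and every hitting tuple uses one of
them. By \eqref{eq:indep}, the labels of level $j+1$ are uniform and pairwise
independent given $\zeta$. Hence, whenever $L(Q)\in\cL_j$ and $j$ is large,
\begin{equation}\label{eq:avoid}
\P\big(c\in L(Q)\mid\zeta\big)\le\frac{b^2+bK^5}{|E_j|}\le\frac2K\le\frac15 .
\end{equation}

\subsubsection{Conclusion}

Suppose that $y$ is a factor of a shift-invariant Gibbs measure $\P$ for a
summable pair interaction $\Phi$. Its strength is at most $\beta:=1+\|\Phi\|$.
Fix $\ell$ and $\psi$ as in \eqref{eq:psi}. For large $j$, apply
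Proposition~\ref{prop:pair} with
\[
D=\lceil n_j^{2/3}\rceil,\qquad n=n_{j+1}+\ell .
\]
The blocks have at most $\exp(n_j^{2/3+o(1)})$ sites. This is less than $K$,
because $\log K\asymp n_j^{\alpha'}$.

The parameters of each $Q_F$ lie in $[-K,K]$. Rounding them to multiples of
$K^{-10}$ gives a measure $Q'_F$ with $|\log Q'_F-\log Q_F|\le1/K$, and
$L(Q'_F)\in\cL_j$ whenever $s\ge1$. By \eqref{eq:avoid},
Lemma~\ref{lem:decode} applies to the measures $Q'_F$. Comparing its conclusion
with \eqref{eq:pair}, by means of the first inequality in \eqref{eq:sandwich},
gives
\[
\frac{m_j}{20\,n_j}\le Cq(1+\beta)\sqrt{\frac{\log D}D}+\frac1K
=n_j^{-1/3+o(1)} .
\]
The left side is of order $n_j^{\alpha'-1}$, and $\alpha'-1>-1/3$. This is a
contradiction.\qed

\subsection{Robustness and Open Questions}\label{sec:open}

The factor map was used only to obtain a stationary coupling that satisfies
\eqref{eq:psi}. The proofs therefore show more: each process in
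Theorem~\ref{thm:order} is at Ornstein distance $\bar d\ge10^{-3}$ from every
factor of every Gibbs measure in the corresponding class.

Among our exponents, only the one in Theorem~\ref{thm:pair} is shown to be
optimal. The examples that show this are periodic and depend on $K$, and we do
not know whether shift-invariance of the pair interaction improves the rate. We
also do not know whether the rates in Theorem~\ref{thm:many}, or the exponent
$2/3$ in Theorem~\ref{thm:order}, can be improved.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

\begin{proof}
Let $Y$ be one of the $D$ matrices. On $[-b,b]$ the function
$v\mapsto\mathrm e^{sv/D}$ lies below its chord. Hence
$\bE\,\mathrm e^{sY/D}\preceq\cosh(sb/D)\,\mathrm{Id}$ for every real $s$.
Applying the Golden--Thompson inequality to one summand at a time gives
\[
\bE\tr\mathrm e^{s\Delta}\le n\cosh(sb/D)^D\le n\exp\big(s^2b^2/(2D)\big).
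\]
For any partition, the eigenvectors of the diagonal blocks can be chosen to form
an orthonormal basis of $\rr^n$. The eigenvalue of such a vector $f$ is
$\langle f,\Delta f\rangle$, and Jensen's inequality gives
$\mathrm e^{s\langle f,\Delta f\rangle}\le\langle f,\mathrm e^{s\Delta}f\rangle$.
So, for $s>0$, the number of eigenvalues of modulus greater than $u$ is at most
$\mathrm e^{-su}\tr(\mathrm e^{s\Delta}+\mathrm e^{-s\Delta})$, whatever the
partition. Take $u=b\sqrt{2(\log D)/D}$ and $s=uD/b^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:subg}}\label{app:subg}

\begin{proof}
The matrix $M=\theta(O+2\,\mathrm{Id})$ has eigenvalues $\theta$ and $3\theta$.
Given the spins, let $\varphi\in\rr^V$ be Gaussian with mean $M\mu$ and
covariance $M$. The joint density is proportional to
\[
\exp\Big(\sum_a\big[(2\lambda-\theta)\mu_a^2+\varphi_a\mu_a\big]
-\tfrac12\langle\varphi,M^{-1}\varphi\rangle\Big).
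\]
Let $\chi(s)$ be the logarithm of the sum of
$\exp((2\lambda-\theta)\mu^2+s\mu)$ over the configurations of one cell. It is
even, and $0\le\chi''\le1$. Given $\varphi$, the cells are independent, and both
$\mu_a$ and $\tau_a$ lie in $[-1,1]$ and have mean $\chi'(\varphi_a)$.
Hoeffding's lemma gives
\[
\E\big[\mathrm e^{\langle z,\tau\rangle}\mid\varphi\big]
\le\exp\Big(\sum_az_a\chi'(\varphi_a)+\tfrac12\|z\|_2^2\Big),
\]
and likewise for $\mu$.

The negative logarithm of the density of $\varphi$ has Hessian at least
$(1/(3\theta)-1)\,\mathrm{Id}\succeq\mathrm{Id}$. For such a law, a centred
function $G$ with Lipschitz constant $b$ satisfies
$\E\,\mathrm e^G\le\mathrm e^{b^2/2}$, by the Bakry--\'Emery criterion and
Herbst's argument \cite[Ch.~5]{Led01}. Apply this to
$G=\sum_az_a\chi'(\varphi_a)$, which is centred by symmetry and has Lipschitz
constant at most $\|z\|_2$. The bound on the second moment follows by expanding
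at $z=0$.
\end{proof}

\end{document}
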